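# Fair Division Under Unbiased Noise with Few Rounds of Revelation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible items to $n$ additive agents whose values are bounded but otherwise worst-case. The values are seen only through bounded, mean-zero noise that is independent across items. The designer allocates the items irrevocably, in $r$ batches of her choice, and after each batch she learns all agents' true values for its items. How much envy do these revelations remove?

We determine the optimal dependence on $m$ for every $r$. For a fixed number of agents, a fixed noise bound, and a fixed small failure probability, the minimax envy is
$$\Theta\big(m^{1/(2^{r-1}+1)}\big),$$
with constants independent of $r$. One intermediate revelation therefore lowers envy from $m^{1/2}$ to $m^{1/3}$, a second lowers it to $m^{1/5}$, and $\log_2\log_2 m\pm O(1)$ rounds are necessary and sufficient for bounded envy.

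We also determine the minimax multicolored discrepancy in the same model. Its exponent depends on the dimension $n$, and bounded discrepancy takes $n\log_2\log_2 m\pm O(1)$ rounds. The usual reduction from envy to discrepancy thus loses a polynomial factor in $m$ for every fixed $r\ge4$. Our envy algorithm avoids this loss by reducing the problem to several one-dimensional problems that run in parallel.

## 1 Introduction

People often learn what an item is worth only after it has been handed out. Dang, Halpern, Makur, Psomas, Singh and Verma (2026) include this phenomenon in their study of fair division with inaccurate preferences. In one of their models, each item is allocated on the basis of an estimate, and its true value vector is revealed immediately afterwards. For adversarial errors of size $\varepsilon$, they use a reduction to multicolored discrepancy to obtain envy $O(\sqrt n(\log\frac{mn}{\delta}+m\varepsilon))$ with probability $1-\delta$. In another model the errors are random and unbiased, but nothing is revealed. There they obtain constant envy when the errors have light tails and mean magnitude at most $n/(m\log nm)$.

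At a constant noise level, neither revelation nor unbiasedness alone can bring envy below order $\sqrt m$ (see Section 2 and the case $r=1$ of Theorem 3). We show that together they make envy independent of $m$.

Revelation has a cost, since the designer must pause the distribution until the agents have inspected what was distributed. This leads to our question: *how often must she pause, and what does each pause buy?*

### 1.1 Our Contributions

True values are fixed numbers in $[-1,1]$. The noise has mean zero, is bounded by $\varepsilon\le1$, and is independent across items. Its law is unknown and may vary from item to item. The algorithm chooses which items to allocate in each of $r$ rounds. All our bounds are expressed through
$$F(r,d)=2+\sum_{t=0}^{r-2}2^{\lfloor t/d\rfloor}.$$
In particular, $F(r,1)=2^{r-1}+1$, and $F(r,d)=r+1$ when $d\ge r-1$.

**Algorithms.** Both algorithms succeed with probability $1-\delta$. They run in polynomial time, given exact real arithmetic and linear algebra.

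- For $k$ colors in dimension $n$, we achieve discrepancy $\mathrm{poly}(n,k,1/\delta)\cdot m^{1/F(r,n)}$ (Theorem 1).
- For $n$ agents, we achieve envy $\mathrm{poly}(n,1/\delta)\cdot m^{1/F(r,1)}$ (Theorem 2). This is our main result: with any number of agents, envy has the exponent of *one-dimensional* discrepancy.

**Lower bounds.** Both bounds apply to randomized algorithms that choose their batches adaptively after seeing all the estimates. They hold even when all $nm$ noise entries are independent.

- Envy $\Omega(\varepsilon^2n^{-3}m^{1/F(r,1)})$ occurs with probability at least $1/6$ on some instance with values in $[0,1]$ (Theorem 3).
- Discrepancy $\Omega(\varepsilon k^{-1}m^{1/F(r,n)})$ occurs with probability at least $7/16$ on some instance (Theorem 4).

For fixed $n,k,\varepsilon$ and fixed $\delta<1/6$, the bounds match up to constants that do not depend on $m$ or $r$. The first few optimal rates are as follows.

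| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Envy, any $n\ge2$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/5}$ | $m^{1/9}$ | $m^{1/17}$ | $m^{1/33}$ |
| Discrepancy, $n=2$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/4}$ | $m^{1/6}$ | $m^{1/8}$ | $m^{1/12}$ |
| Discrepancy, $n\ge5$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/4}$ | $m^{1/5}$ | $m^{1/6}$ | $m^{1/7}$ |

For fixed $d$ we have $F(r,d)=\Theta(2^{r/d})$. Hence envy can be kept bounded exactly when $r\ge\log_2\log_2m-O(1)$, and discrepancy exactly when $r\ge n\log_2\log_2m-O(1)$. We do not optimize the dependence on $n$, $\delta$ or $\varepsilon$. Section 5 treats the unbounded noise model of Dang et al., for which our upper and lower exponents differ by less than one round.

**Where the exponents come from.** Suppose the items' values in some direction have sum of squares $s^2$. Allocating a random fraction $q$ of the items creates an error of about $s\sqrt q$ in that direction. Using the estimates, the same items can steer the bundles by about $s^2q$. If each round is to cancel the error of the previous one, the quantity $s^2q$ can fall only to its square root per round.

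The first round is special because $s$ is not yet known. To guarantee error $M$, the algorithm must allow for $s\approx M$, and so must hold back a fraction $1/M$ of the items. This gives $(m/M)^{1/2^{r-1}}=M$.

For discrepancy, $n$ directions with different values of $s$ share one schedule, and each slows it down in turn. For envy, we give dissimilar agents a strict preference for their own bundles, so that no further correction between them is needed. Each cluster of similar agents can then be corrected along a single direction, on its own schedule.

### 1.2 Additional Related Work

With exact values, online discrepancy against an oblivious adversary is well understood (Alweiss et al., 2021; Kulkarni et al., 2024; Aden-Ali, 2026). We borrow from Alweiss et al. the use of assignment probabilities that are linear in the input, as do Dang et al. (2026). Benadè et al. (2018) study envy when items with exactly known values arrive in batches.

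Halpern et al. (2025) separate online envy from discrepancy for exactly observed i.i.d. values. Their algorithm first makes envy cycles light and then spends leftover items on compensation. Ours has the same outline, but must handle worst-case values, noise, and agents on very different scales. We compute compensation by the longest-path construction of Aragones (1995) and Halpern and Shah (2019). Lemma 3 is a quantitative relative of the fact that agents with non-proportional valuations admit a strongly envy-free division (see Barbanel, 2005).

Z. Li et al. (2026) give nearly tight bounds on the number of noisy queries needed to find an envy-free allocation for two agents, assuming that one exists with a large margin. Their hard instance, like ours, combines common values with slight disagreements. Liu et al. (2026) learn fair allocations from reported fairness violations. Neither work studies the number of irrevocable rounds.

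Doubly exponential schedules are familiar from re-solving in revenue management (Jasin and Kumar, 2012; Bumpensanti and Wang, 2020; G. Li et al., 2024) and from batched bandits (Perchet et al., 2016; Gao et al., 2019). From the latter we take the idea of locating the first batch that crosses a fixed threshold. To our knowledge, the tradeoff between revelation rounds and either envy or discrepancy has not been studied before.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$.

**Allocations and Objectives.** Item $j\in[m]$ has a true vector $v^*_j\in[-1,1]^n$. An allocation is a partition $(A_1,\dots,A_k)$ of $[m]$, where $k\ge2$. Let $v^*_i(A)=\sum_{j\in A}v^*_{i,j}$. The *discrepancy* of an allocation is $\max_{i,a,a'}|v_i^*(A_a)-v_i^*(A_{a'})|$. When $k=n$, its *envy* is $\max_{i\ne a}\big(v_i^*(A_a)-v_i^*(A_i)\big)$.

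**Noise Model.** The estimates are $\hat v_j=v^*_j+\eta_j$. The vectors $\eta_j\in[-\varepsilon,\varepsilon]^n$ are independent and have mean zero, and $0<\varepsilon\le1$. Coordinates of one $\eta_j$ may be correlated. An *instance* consists of the true vectors and the laws of the $\eta_j$. Neither is given to the algorithm. For example, if values lie in $[0,1]$ and agent $i$ independently approves item $j$ with probability $v^*_{i,j}$, then the approval ballots are valid estimates with $\varepsilon=1$.

**Rounds.** An *$r$-round algorithm* sees all the estimates. In each round it chooses a possibly empty set of unallocated items and assigns them irrevocably. It then learns their true vectors. No item may remain after round $r$.

**The Role of Unbiasedness.** Revelation cannot overcome adversarial errors. Take two agents, let all estimates and all of agent 2's values be $\frac12$, and let $v^*_{1,j}=\frac12\pm\frac\varepsilon2$ with independent uniform signs. For every algorithm and every $r$, the sum of the two agents' envies is $\varepsilon/2$ times a simple random walk of length $m$. The envy is therefore $\Omega(\varepsilon\sqrt m)$ with constant probability.

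**Normal Approximation.** We use the Berry–Esseen theorem in the following form. Suppose independent random variables each lie within $\beta$ of their means, and their sum has standard deviation $\varsigma$. Then the distribution function of the standardized sum is uniformly within $O(\beta/\varsigma)$ of the standard normal distribution function $\Phi$.

## 3 Algorithms with Few Rounds

Section 3.1 develops two tools. Sections 3.2 and 3.3 apply them to discrepancy and to envy. Throughout, $\delta\in(0,1)$ and
$$\Gamma=50n^2/\delta .$$
For $r=1$, a uniformly random allocation has discrepancy at most $2\sqrt{nm/\delta}$ with probability $1-\delta$, by Markov's inequality. We therefore assume $r\ge2$ in the proofs.

### 3.1 Packets and Schedules

Both algorithms follow one template, with a parameter $p\in(0,\frac12]$.

1. **Pilot round.** Hold back each item independently with probability $p$, and call the held-back set $R$. In round 1, assign every other item to an independent uniformly random bundle. From the revealed vectors compute
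$$S=\Gamma I+\frac1{1-p}\sum_{j\notin R}v^*_jv_j^{*\top}.$$
2. **Packets.** As a function of $S$, choose a finite list of *packets*. A packet $P$ has a round in $\{2,\dots,r\}$, a nonempty set $C_P\subseteq[k]$ of recipients, a rate $q_P>0$, and a weight $\omega_P\ge1$. We require $\sum_Pq_P=p$ and $\sum_P\omega_P^{-2}\le4n$. Each item of $R$ independently joins one packet, choosing $P$ with probability $q_P/p$.
3. **Tilts.** At the start of the round of $P$, choose vectors $\theta_{P,a}\in\mathbb R^n$ for $a\in C_P$, using only the assignments and true vectors from earlier rounds. These *tilts* must be *admissible*, meaning that $\sum_a\theta_{P,a}=0$ and $\|\theta_{P,a}\|_1\le1/(2k)$. Independently assign each $j\in P$ to $a\in C_P$ with probability
$$1/|C_P|+\langle\theta_{P,a},\hat v_j\rangle .$$

These probabilities are valid because $\|\hat v_j\|_\infty\le2$. Whenever the tilts prescribed below are undefined or inadmissible, the algorithm uses zero tilts.

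The template reads an estimate only when it allocates that item. It can therefore also be run online, if $m$ is known and the items arrive in uniformly random order.

Define error vectors $\xi_{1,a}$ and $\xi_{P,a}$ as follows. The true vectors that bundle $a$ receives in round 1 sum to $\frac1k\sum_{j\notin R}v_j^*+S^{1/2}\xi_{1,a}$. Those it receives from a packet $P$ with $a\in C_P$ sum to
$$\frac{q_P}{p\,|C_P|}\sum_{j\in R}v^*_j+q_PS\theta_{P,a}+S^{1/2}\xi_{P,a}.\tag{1}$$

**Lemma 1.** *With probability at least $1-\delta$, we have $\|\xi_{1,a}\|\le\Gamma$ for all $a$, and $\|\xi_{P,a}\|\le\Gamma\omega_P\sqrt{q_P}$ for all $P$ and $a\in C_P$.*

The second tool chooses the rates. Since $2^h-1=1+2+\dots+2^{h-1}$, we have
$$F(r,d)=2+\min\Big\{\sum_{i=1}^d(2^{h_i}-1)\ :\ h_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^d h_i=r-1\Big\}.\tag{2}$$

**Lemma 2.** *Let $r\ge2$ and $B,M\ge1$, and let $0<s_1,\dots,s_d\le BM^{F(r,d)/2}$. One can compute a last round $T\in\{2,\dots,r\}$, positive numbers $Q_1,\dots,Q_T$ with $Q_1=1$ and $Q_2=1/(4M)$, weights $\omega_1,\dots,\omega_T\ge1$, and rounds $t_1,\dots,t_d\in[T]$ such that:*

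*(a) $Q_{t+1}\le Q_t/4$ for $t<T$, $\ \sum_{t=1}^T\omega_t\sqrt{Q_t}\le4$, and $\sum_{t=2}^T\omega_t^{-2}\le3d$;*

*(b) $s_iQ_{t+1}\ge B\omega_t\sqrt{Q_t}$ whenever $1\le t<t_i$;*

*(c) $s_i\sum_{t=t_i}^T\omega_t\sqrt{Q_t}\le32BM$ for every $i$.*

Part (b) says that an error of scale $s_i$ made before round $t_i$ can be cancelled in the next round. Part (c) says that the remaining errors are tolerable. Both lemmas are proved in Appendix A.

### 3.2 Multicolored Discrepancy

**Theorem 1 (Upper bound for discrepancy).** *In the model of Section 2, for all $n,r\ge1$ and $k\ge2$, there is an $r$-round algorithm whose discrepancy on every instance is $O(kn^5\delta^{-2}\,m^{1/F(r,n)})$ with probability at least $1-\delta$. The implied constant is absolute.*

*Proof.* Set $M=m^{1/F(r,n)}$, $p=1/(4M)$ and $B=8k\sqrt n\,\Gamma$. Let $f_1,\dots,f_n$ be orthonormal eigenvectors of $S$, with eigenvalues $s_i^2\le\Gamma+2nm\le B^2m$. Apply Lemma 2 to $s_1,\dots,s_n$.

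For each $t=2,\dots,T$, create one packet with round $t$, recipients $[k]$ and weight $\omega_t$. Choose the rates $q_t$ proportional to $Q_t$, with sum $p$. By part (a), $Q_t/2\le q_t\le Q_t$. Assume the event of Lemma 1.

Let $S^{1/2}y^{(t)}_a$ be the sum of bundle $a$ after round $t$, minus the average of the $k$ bundle sums. By (1),
$$y_a^{(1)}=\zeta_{1,a},\qquad y_a^{(t+1)}=y_a^{(t)}+q_{t+1}S^{1/2}\theta_{t+1,a}+\zeta_{t+1,a},$$
where the centered errors satisfy $\|\zeta_{t,a}\|\le2\Gamma\omega_t\sqrt{Q_t}$. Use the tilts
$$\theta_{t+1,a}=-\sum_{i:\,t<t_i}\frac{\langle f_i,y_a^{(t)}\rangle}{q_{t+1}s_i}\,f_i ,$$
which sum to zero over $a$.

We claim that $\langle f_i,y_a^{(t)}\rangle=\langle f_i,\zeta_{t,a}\rangle$ whenever $t\le t_i$. This holds for $t=1$. If it holds for $t$, then part (b) gives $\|\theta_{t+1,a}\|\le4\Gamma/B$, and so $\|\theta_{t+1,a}\|_1\le1/(2k)$. The tilts are thus admissible. They cancel every component with $t<t_i$, which proves the claim for $t+1$.

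After round $t_i$, the component along $f_i$ changes only through errors. Part (c) therefore gives $s_i|\langle f_i,y_a^{(T)}\rangle|\le64\Gamma BM$. Any two bundle sums differ in Euclidean norm by at most $128\sqrt n\,\Gamma BM=O(kn^5\delta^{-2}M)$. ∎

### 3.3 Envy Minimization

**Theorem 2 (Upper bound for envy).** *In the model of Section 2, for all $n\ge2$ and $r\ge1$, there is an $r$-round algorithm whose envy on every instance is $O(n^{15}\delta^{-4}\,m^{1/(2^{r-1}+1)})$ with probability at least $1-\delta$. The implied constant is absolute.*

We use the template with $k=n$ and the parameters
$$M=m^{1/F(r,1)},\quad p=\tfrac1{4M},\quad B=64n^3\Gamma,\quad\rho=40n\Gamma,\quad K=18\rho^2,\quad\lambda=32n^3KM .$$
After the pilot round, define
$$s_i=\sqrt{S_{ii}},\qquad u_i=S^{1/2}e_i/s_i,\qquad d_{ia}=\|u_i-u_a\| .$$
The $u_i$ are unit vectors. If the bundle sums equal $S^{1/2}y_a$ up to a common shift, then the envy of $i$ for $a$ is
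$$s_i\langle u_i,y_a-y_i\rangle.\tag{3}$$
Call agent $i$ *heavy* if $s_i\ge\lambda$, and *light* otherwise.

The first lemma constructs target positions $x_a$ at which every heavy agent prefers her own bundle by a controlled margin.

**Lemma 3.** *One can compute vectors $x_a=S^{1/2}c_a$, for $a\in[n]$, with $\|c_a\|_1\le Kn^2/\lambda$ and*
$$\langle u_i,x_i-x_a\rangle\ \ge\ \begin{cases}K\,d_{ia}^2\min(s_i,s_a)/\lambda&\text{if $i$ and $a$ are heavy,}\\ K&\text{if $i$ is heavy and $a$ is light,}\\-K&\text{if $i$ is light.}\end{cases}$$

*Proof.* For heavy agents $l<l'$, let $z_{ll'}=\frac{\min(s_l,s_{l'})}{\lambda}(u_l-u_{l'})$. Set
$$x_a=K\,\mathbf 1[a\text{ is heavy}]\,u_a+K\sum_{l<l'\text{ heavy}}\operatorname{sgn}\big(\langle u_a,z_{ll'}\rangle\big)\,z_{ll'} .$$
The first term contributes at most $K/\lambda$ to $\|c_a\|_1$, and each pair contributes at most $2K/\lambda$. This gives the bound on $\|c_a\|_1$.

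Every pair contributes a nonnegative amount to $\langle u_i,x_i-x_a\rangle$, because $x_i$ uses the sign that is best for $u_i$. If $i\ne a$ are both heavy, then $\langle u_i,u_i-u_a\rangle=d_{ia}^2/2=-\langle u_a,u_i-u_a\rangle$. The two agents therefore take opposite signs on their own pair, which contributes $Kd_{ia}^2\min(s_i,s_a)/\lambda$. Finally, the first term contributes at least $0$, exactly $K$, and at least $-K$ in the three cases. ∎

Join two heavy agents if $d_{ia}\le1/n$, and call the connected components *clusters*. Between clusters, the margins of Lemma 3 will absorb all errors. Within a cluster they may be too small to do so, and we need corrections.

Fix a cluster $C$. Its *leader* $\ell$ is a member with the largest $s_\ell$. Every $i\in C$ has $d_{i\ell}\le1$, so $\langle u_i,u_\ell\rangle\in[\frac12,1]$. Let $\tilde u_i=u_i/\langle u_i,u_\ell\rangle$. For $i,a\in C$ we then have
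$$\langle\tilde u_i,u_\ell\rangle=1,\qquad\|\tilde u_i\|\le2,\qquad\|\tilde u_i-\tilde u_a\|\le2d_{ia}+4d_{ia}=6d_{ia}.\tag{4}$$
After this rescaling, all members value $u_\ell$ equally, so it can serve as money.

For a configuration $y=(y_a)_{a\in C}$ and distinct $i,a\in C$, define the arc weight
$$w_{ia}(y)=\langle\tilde u_i,y_a-y_i\rangle-\lambda/s_i .$$
Call $y$ *settled* if all arc weights are nonpositive. By (3), envy within a settled configuration is at most $\lambda$. By Lemma 3, the configuration $(x_a)_{a\in C}$ is settled.

The next lemma is the reason that the dimension disappears from the exponent. It shows that errors in *all* directions can be compensated by payments in the *single* direction $u_\ell$.

**Lemma 4.** *Suppose that $\|y_a-x_a\|\le\rho$ for all $a\in C$, and that all weights $w_{ia}(y)$ are at most some $W\ge0$. From these weights one can compute payments $\phi_a$ such that $\sum_{a\in C}\phi_a=0$, $|\phi_a|\le nW$, and $(y_a+\phi_au_\ell)_{a\in C}$ is settled.*

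*Proof.* We first show that no directed cycle has positive weight. Write $y_a=x_a+\zeta_a$. On a given cycle, let $i^+$ be the successor of $i$, and put $d_i=d_{ii^+}$ and $\nu_i=\min(s_i,s_{i^+})/\lambda$. Shifting the index around the cycle and using (4),
$$\sum_i\langle\tilde u_i,\zeta_{i^+}-\zeta_i\rangle=\sum_i\langle\tilde u_i-\tilde u_{i^+},\zeta_{i^+}\rangle\le\sum_i6\rho d_i .$$
Similarly, $\sum_i\lambda/s_i=\frac12\sum_i(\lambda/s_i+\lambda/s_{i^+})\ge\sum_i1/(2\nu_i)$. Lemma 3 gives $\langle\tilde u_i,x_{i^+}-x_i\rangle\le-K\nu_id_i^2$. By the AM–GM inequality, the weight of the cycle is at most
$$\sum_i\Big(6\rho d_i-K\nu_id_i^2-\frac1{2\nu_i}\Big)\le\sum_i\big(6\rho-\sqrt{2K}\big)d_i=0 .$$

Now let $\phi_i$ be the largest weight of a walk starting at $i$, allowing the empty walk. The maximum is attained by a simple path, so $0\le\phi_i\le nW$. Moreover, $\phi_i\ge w_{ia}(y)+\phi_a$. By (4), the weights after payment are $w_{ia}(y)+\phi_a-\phi_i\le0$. Subtracting the mean of the payments preserves these inequalities and the bound $|\phi_a|\le nW$. ∎

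*Proof of Theorem 2.* We specify the packets, then the payments, and then bound the envy.

**Packets.** There are three kinds.

- One *common packet* has round 2, recipients $[n]$, rate $p/2$ and weight 1. Its tilts are $\theta_a=\frac2p(c_a-\bar c)$, where $\bar c$ is the mean of the $c_a$. They are admissible, since $\|\theta_a\|_1\le16MKn^2/\lambda=1/(2n)$.
- If the set $C_0$ of light agents is nonempty, it receives one untilted packet with round 2, rate $p|C_0|/(2n)$ and weight 1.
- For each cluster $C$, apply Lemma 2 to the single scale $s_\ell$ of its leader. This is allowed because $s_\ell^2\le\Gamma+2m\le B^2m$. The resulting $T,Q_t,\omega_t,t_1$ depend on $C$. For each $t=2,\dots,T$, create a packet with round $t$, recipients $C$ and weight $\omega_t$. Its rate $q_t$ is proportional to $Q_t$, and these rates sum to $p|C|/(2n)$. Thus $Q_t/(4n)\le q_t\le Q_t$.

The rates sum to $p$, and $\sum_P\omega_P^{-2}\le1+3n\le4n$. Assume the event of Lemma 1.

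For every agent, the first terms of (1) add up to $\frac1n\sum_{j\in R}v_j^*$. The tilt of the common packet contributes $S^{1/2}x_a$, up to a common shift. Hence (3) holds for the final allocation with
$$y_a=x_a+\xi_{1,a}+\sum_{P:\,a\in C_P}\xi_{P,a}+\sum_{\text{cluster packets }P:\ a\in C_P}q_PS^{1/2}\theta_{P,a}.\tag{5}$$
A light agent has $\|y_a-x_a\|\le3\Gamma\le\rho$.

**Payments.** Fix a cluster $C$. For $a\in C$, let $y^{(t)}_a$ consist of $x_a$ and those other terms of (5) that belong to rounds $1,\dots,t$. Members of $C$ take part in the same packets. The difference $y^{(t)}_a-y^{(t)}_i$ is therefore $S^{-1/2}$ times the difference of their current bundle sums, with $x_a-x_i$ added when $t=1$. In particular, the weights $w_{ia}(y^{(t)})$ are known after round $t$.

The errors of a member in round $t$ have total norm at most $\Delta_t=2\Gamma\omega_t\sqrt{Q_t}$. By Lemma 2(a), $\sum_t\Delta_t\le8\Gamma$.

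After each round $t<t_1$, the algorithm computes the payments of Lemma 4 for $y^{(t)}$. In the cluster's next packet it uses the tilts
$$\theta_a=\frac{\phi_a}{q_{t+1}s_\ell}\,e_\ell,\qquad\text{so that}\qquad q_{t+1}S^{1/2}\theta_a=\phi_au_\ell .$$
Packets after round $t_1$ are untilted.

We show by induction on $t\le t_1$ that $y^{(t)}$ is a settled configuration plus the errors of round $t$, and that the payments computed after each round $t'<t$ were at most $4n\Delta_{t'}$ in absolute value. For $t=1$, the settled configuration is $x$. Suppose the claim holds for some $t<t_1$. Then
$$\|y_a^{(t)}-x_a\|\le(1+4n)\sum_{t'}\Delta_{t'}\le\rho ,\tag{6}$$
and (4) gives $w_{ia}(y^{(t)})\le4\Delta_t$. Lemma 4 applies and yields $|\phi_a|\le4n\Delta_t$. By Lemma 2(b),
$$\|\theta_a\|_1\le\frac{32n^2\Gamma\,\omega_t\sqrt{Q_t}}{s_\ell Q_{t+1}}\le\frac{32n^2\Gamma}{B}=\frac1{2n}.$$
The tilts are admissible, and the claim follows for $t+1$. The bound (6) also holds at the end, so $\|y_a-x_a\|\le\rho$ for every agent.

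**The final envy.** We apply (3) to each ordered pair $(i,a)$.

- If $i$ is light, Lemma 3 bounds her envy by $\lambda(K+2\rho)\le2K\lambda$.
- If $i$ is heavy and $a$ is outside her cluster, Lemma 3 gives $\langle u_i,x_i-x_a\rangle\ge K/n^2\ge2\rho$. So $i$ does not envy $a$.
- If $i$ and $a$ are in the same cluster, its final configuration is a settled one plus the errors of rounds $t\ge t_1$. By Lemma 2(c), the envy is at most $\lambda+2s_\ell\sum_{t\ge t_1}\Delta_t\le\lambda+128\Gamma BM\le2\lambda$.

In every case the envy is at most $2K\lambda=64n^3K^2M=O(n^{15}\delta^{-4}M)$. ∎

## 4 Matching Lower Bounds

We now show that both exponents are optimal.

**Theorem 3 (Lower bound for envy).** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $m,r\ge1$ and $\varepsilon\in(0,1]$, every $r$-round algorithm has an instance on which its envy is at least $c\,\varepsilon^2n^{-3}m^{1/(2^{r-1}+1)}$ with probability at least $1/6$. The instance has values in $[0,1]$ and mutually independent noise entries.*

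**Theorem 4 (Lower bound for discrepancy).** *There is an absolute constant $c>0$ with the following property. For all $k\ge2$, $n,m,r\ge1$ and $\varepsilon\in(0,1]$, every $r$-round algorithm has an instance on which its discrepancy is at least $c\,\varepsilon k^{-1}m^{1/F(r,n)}$ with probability at least $7/16$. The instance has values in $[-1,1]$ and mutually independent noise entries.*

In both proofs the pairs $(v^*_j,\hat v_j)$ are drawn i.i.d. from a prior. Averaging over the true vectors then gives a fixed instance. Section 4.1 contains the argument common to both proofs. We then treat discrepancy, which is simpler, and finally envy.

### 4.1 Rounds That Leave Too Few Items

Let $N_t$ be the number of items left after round $t$, so that $N_0=m$ and $N_r=0$. The *history* at round $t$ consists of all estimates, the algorithm's coins, and the vectors revealed before round $t$. It determines the assignment made in round $t$, and hence $N_t$. Given the history, the unrevealed vectors are independent, and each has its posterior law given its own estimate.

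**Lemma 5.** *There is an absolute constant $c_0\in(0,\frac12]$ such that the following holds with $\gamma=c_0/\sqrt k$. Fix a coordinate $i$. Suppose that, given any estimate $\hat v_j$, the value $v^*_{i,j}$ takes two values at distance $\beta>0$, each with probability at least $1/4$, and that its mean is at most $\mu$ in absolute value. If the history at round $t$ satisfies*
$$\max\big\{1,\ \sqrt{N_t},\ \mu N_t/\beta\big\}\le\gamma\sqrt{N_{t-1}},\tag{7}$$
*then, with conditional probability at least $7/8$, two final bundles differ by at least $\gamma\beta\sqrt{N_{t-1}}$ in coordinate $i$.*

*Proof.* Let $z=\gamma\beta\sqrt{N_{t-1}}$, so that $z\ge\beta$. By (7), $N_t\le N_{t-1}/2$. Some bundle therefore receives at least $N_{t-1}/(2k)$ items in round $t$. Consider the difference in coordinate $i$ between this bundle and a fixed other bundle.

After round $t$, this difference is a constant plus at least $N_{t-1}/(2k)$ independent terms. Each term has range $\beta$ and variance at least $3\beta^2/16$, so the standard deviation is at least $z/(4c_0)$. By Berry–Esseen, the difference lies in $[-4z,4z]$ with probability $O(c_0)$. Choose $c_0$ so that this probability is at most $1/16$.

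List the remaining items in order of allocation. Their contribution to the difference is a drift of absolute value at most $\mu N_t\le z$, plus a martingale of variance at most $\beta^2N_t/4\le z^2/4$. By Chebyshev's inequality, the contribution exceeds $3z$ in absolute value with probability at most $1/16$. A union bound completes the proof. ∎

We will apply Lemma 5 at the first round in which $N_t$ falls below a fixed threshold $L_t$. Whether this happens in round $t$ is determined by the history at round $t$, so no union bound over rounds is needed.

**Lemma 6.** *Let $k=n$. Suppose that all agents have the same true values, and that these satisfy the distributional hypothesis of Lemma 5 with $\mu=1$ and $\beta\le1$. Put $\kappa=\gamma\beta$. Suppose that $N$ items are left for the last $h\ge1$ rounds, where $Z=N^{2^{-h}}\ge\kappa^{-2}$. Then the envy is at least $\kappa^2Z$ with conditional probability at least $7/8$.*

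*Proof.* Renumber these rounds as $1,\dots,h$, and set $L_t=\kappa^2Z^{2^{h-t}}$. Then $N_0\ge L_0$ and $N_h<L_h$. For every $t\in[h]$,
$$L_t=\kappa\sqrt{L_{t-1}},\qquad L_t\le L_{t-1}/Z\le\gamma^2L_{t-1},\qquad\sqrt{L_{t-1}}\ge\kappa Z\ge1/\gamma .$$
Hence the first round with $N_t<L_t$ satisfies (7). By Lemma 5, two bundles differ in value by at least $\kappa^2Z$ with probability at least $7/8$. The owner of the worse bundle has at least that much envy. ∎

### 4.2 Multicolored Discrepancy

*Proof of Theorem 4.* Let $M=m^{1/F(r,n)}$. An instance whose only nonzero vector is $e_1$ forces discrepancy 1. We may therefore assume that $M\ge\gamma^{-2}$.

**The priors.** Given amplitudes $\tau_1,\dots,\tau_n\in[0,\frac12]$, let $v^*_{i,j}=\pm\varepsilon\tau_i/2$ with independent uniform signs. Independently for each entry, draw $\hat v_{i,j}\in\{\pm\varepsilon/2\}$ with mean $v^*_{i,j}$.

The estimates are uniformly distributed whatever the amplitudes are. If $\tau_i>0$, the true value has the sign of its estimate with posterior probability $(1+\tau_i)/2$. Lemma 5 thus applies to coordinate $i$, with $\beta=\varepsilon\tau_i$ and $\mu/\beta=\tau_i/2$.

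**The thresholds.** Let $h_1,\dots,h_n$ attain the minimum in (2), and put $h_0=1$. Split the $r$ rounds into consecutive phases $0,1,\dots,n$ of lengths $h_0,\dots,h_n$. Start from $L_0=m$. During phase $i$, obtain $L_t$ from $L_{t-1}$ by dividing successively by $M^{2^{h_i-1}},\dots,M^2,M$. By (2), $L_r=M$.

Let $m_i\ge M$ be the threshold at the end of phase $i$, and let $\vartheta_i=\sqrt{M/m_i}\le1$. If round $t$ belongs to phase $i$, then $\vartheta_i^2L_t=M^{2^l}$ and $\vartheta_i^2L_{t-1}=M^{2^{l+1}}$ for some integer $l\ge0$. Consequently,
$$\vartheta_iL_t=\sqrt{L_{t-1}},\qquad L_t\le L_{t-1}/M,\qquad\vartheta_i\sqrt{L_{t-1}}\ge M .$$
Suppose this round has $N_{t-1}\ge L_{t-1}$ and $N_t<L_t$, and that some coordinate has amplitude $\gamma\vartheta_i$. Then (7) holds for that coordinate. The discrepancy is then at least $\gamma^2\varepsilon M$ with conditional probability at least $7/8$.

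**Choosing the amplitudes.** The probability of the event $N_1<L_1$ does not depend on the amplitudes. If it is at least $1/2$, give every coordinate amplitude $\gamma\vartheta_0$ and apply the argument to round 1. Otherwise, set $\tau_i=\gamma\vartheta_i$ for $i\in[n]$. With probability at least $1/2$, the first round with $N_t<L_t$ then belongs to one of the phases $1,\dots,n$.

In both cases, the discrepancy is at least $c_0^2\varepsilon M/k$ with probability at least $7/16$. ∎

### 4.3 Envy Minimization

Lemma 6 alone gives the exponent $2^{-r}$. To reach $1/(2^{r-1}+1)$, we must show that the first round has to leave many items. We construct three priors that have the same law of estimates but call for incompatible decisions in that round.

*Proof of Theorem 3.* Let $M=m^{1/(2^{r-1}+1)}$ and $L=m/M=M^{2^{r-1}}$, so that $L\ge\sqrt m\ge M$. An instance with one item worth 1 to everyone, and all other items worth 0, forces envy 1. We may therefore assume that $M\ge C_1n^3/\varepsilon^2$ for a large absolute constant $C_1$. Set
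$$\alpha=\frac1{4n},\qquad\Lambda=\frac{32}{\varepsilon\alpha^2},\qquad\tau=\frac{\sqrt{m/n}}{80(\Lambda+2)L}\le\frac14 .$$

**Three priors.** An item is described by a vector $X\in[-1,1]^n$ and by bits $b_i\in\{\pm1\}$. Given $X$, the bits are independent with means $X_i$. Agent $i$'s true value is $\frac12+\frac\varepsilon2X_i$, and her estimate is $\frac12+\frac\varepsilon2b_i$. Write $b'=(b_2,\dots,b_n)$. Let $Y$ and $W$ be independent and uniform on $\{\pm\alpha\}$ and $\{\pm\tau\}$, respectively.

Under the prior $\mathcal P_0$, let $X_i=Y$ for all $i$. The likelihood ratio between the two values of $Y$, given any subset of the bits, is at most $(\frac{1+\alpha}{1-\alpha})^n<2$. So Lemma 6 applies to $\mathcal P_0$ with $\beta=\varepsilon\alpha$. Also, $\psi=\psi(b')=\mathbb E_0[Y\mid b']$ satisfies $|\psi|\le\alpha/3$. The other two priors are as follows.

- Under $\mathcal P_+$, let $X_1=Y+W$, and let $X_i=Y$ for $i\ge2$.
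- Under $\mathcal P_-$, draw $(X_2,\dots,X_n)\in\{\pm1\}^{n-1}$ from the $\mathcal P_0$-law of $b'$. This forces $b'=(X_2,\dots,X_n)$. Let $X_1=\psi\pm\sqrt{\alpha^2/2-\psi^2}$, with an independent uniform sign.

Under all three priors, $b'$ has the same law and $\mathbb E[X_1\mid b']=\psi$. Hence $b$ has the same law, and so does the algorithm's first-round assignment.

Let $g(b)=b_1/(1+b_1\psi)$, and note that $|g|\le2$. For any function $f$ of $X$, Bayes' rule gives
$$\mathbb E[f\mid b]=\frac{\mathbb E[f\cdot(1+b_1X_1)\mid b']}{1+b_1\psi}=\mathbb E[f\mid b']+g(b)\operatorname{Cov}(f,X_1\mid b').$$
Given $b'$, the variance of $X_1$ is $\alpha^2-\psi^2$ under $\mathcal P_0$ and $\alpha^2/2-\psi^2$ under $\mathcal P_-$. Under $\mathcal P_+$, the variable $W=X_1-X_2$ is independent of $(Y,b')$. Therefore
$$\mathbb E_-[X_1\mid b]=\mathbb E_0[X_1\mid b]-\tfrac{\alpha^2}2g(b),\qquad\mathbb E_+[W\mid b]=\tau^2g(b).\tag{8}$$

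**Two statistics of the first round.** Let $\sigma_j$ be $1$ if $j\in A_1$, $-1$ if $j\in A_2$, and $0$ otherwise. Let $J$ be the set allocated in round 1, and let $b^j$ be the bits of item $j$. Define
$$U=\sum_{j\in J}\sigma_j\,\mathbb E_0[v^*_{1,j}\mid b^j],\qquad G=\sum_{j\in J}\sigma_j\,g(b^j).$$
Condition on the history at round 1. By (8), the mean of $\sum_{j\in J}\sigma_jv^*_{1,j}$ is $U$ under $\mathcal P_0$ and $U-8G/\Lambda$ under $\mathcal P_-$. Its variance is at most $m/4\le L^2/4$. So if $N_1<L$, the final difference
$$D=v_1^*(A_1)-v_1^*(A_2)$$
is within $3L$ of this mean with probability at least $15/16$. We distinguish four cases.

**Case 1: $N_1\ge L$.** Here $r\ge2$ and $N_1^{2^{-(r-1)}}\ge M$. Under $\mathcal P_0$, Lemma 6 gives envy at least $(\gamma\varepsilon\alpha)^2M=\Omega(\varepsilon^2n^{-3}M)$ with probability at least $7/8$.

**Case 2: $N_1<L$ and $U\ge4L$.** Under $\mathcal P_0$, we have $D\ge L$ with probability at least $15/16$. The agents are identical, so agent 2 then has envy at least $L\ge M$.

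**Case 3: $N_1<L$, $U<4L$ and $G\ge\Lambda L$.** Under $\mathcal P_-$, we have $D\le-L$ with probability at least $15/16$. Agent 1 then has envy at least $M$.

**Case 4: $N_1<L$, $U<4L$ and $G<\Lambda L$.** We work under $\mathcal P_+$, where all values lie in $[\frac14,\frac34]$.

Suppose first that agents 1 and 2 together receive fewer than $m/(8n)$ items in round 1. Agent 1 then ends with at most $m/(8n)+L\le m/(4n)$ items, while some bundle has at least $m/n$. Her envy is at least $m/(16n)\ge M/(16n)$.

Suppose instead that they receive at least $m/(8n)$ items. The envy of 1 for 2 and the envy of 2 for 1 add up to $-\frac\varepsilon2\sum_j\sigma_jW_j$. Let $z=\tau\sqrt{m/n}$.

By (8), the sum $\sum_{j\in J}\sigma_jW_j$ has mean $\tau^2G$. Each nonzero term has variance at least $3\tau^2/4$, so the standard deviation is at least $z/4$. By Berry–Esseen, this sum is at most $\tau^2G-z/20$ with probability at least $\Phi(-1/5)-O(\sqrt{n/m})\ge0.4$.

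The later items contribute a drift of at most $2\tau^2L$, plus a martingale of variance at most $\tau^2L$. With probability at least $15/16$, this martingale is at most $4\tau\sqrt L=4z\sqrt{n/M}\le z/80$. Hence, with probability at least $0.4-\frac1{16}>\frac13$,
$$\sum_j\sigma_jW_j\le\tau^2(\Lambda+2)L+\frac z{80}-\frac z{20}=-\frac z{40}.$$
One of the two agents then has envy at least $\varepsilon z/160$. Since $z=M/(80n(\Lambda+2))$, this is $\Omega(\varepsilon^2n^{-3}M)$.

**Conclusion.** The probabilities of the four cases are the same under all three priors. Either Cases 1 and 2 together have probability at least $1/5$, or Case 3 has probability at least $1/5$, or Case 4 has probability at least $3/5$. Under the corresponding prior, the envy is $\Omega(\varepsilon^2n^{-3}M)$ with probability at least $\min\{\frac15\cdot\frac78,\frac35\cdot\frac13\}>\frac16$. ∎

## 5 Application to Unbounded Noise

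In the stochastic noise model of Dang et al. (2026), the errors $\eta_{i,j}$ are i.i.d. and symmetric, and their magnitudes have a monotone hazard rate (MHR). Our results carry over with a logarithmic loss in the upper bound and a weaker exponent in the lower bound.

**Application 1.** *Let the true values lie in $[0,1]$. Let the errors be i.i.d. and symmetric, with MHR magnitudes of mean at most 1.*

1. *Some $r$-round algorithm has envy $O\big(n^{15}\delta^{-4}\log(nm/\delta)\,m^{1/(2^{r-1}+1)}\big)$ with probability at least $1-\delta$.*
2. *For standard Laplace errors and every $r$-round algorithm, there are true values for which the envy is $\Omega(n^{-3}m^{1/2^r})$ with probability at least $7/8$.*

*Proof.* For the first part, the survival function of $|\eta_{i,j}|$ is log-concave, and by Markov's inequality it is at most $1/2$ at $2$. Hence $\Pr[|\eta_{i,j}|>2l]\le2^{-l}$ for $l\ge1$. With probability at least $1-\delta/2$, all errors have magnitude at most $b=2\log_2(2nm/\delta)$. Conditioned on this event, they remain independent and symmetric. Divide all values and estimates by $b$, and apply Theorem 2 with failure probability $\delta/2$.

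For the second part, give each item a common value $\frac12\pm\frac1{2n}$ with an independent uniform sign. The likelihood ratio of its $n$ estimates is at most $e<3$. So Lemma 6 applies with $\beta=1/n$, $N=m$ and $h=r$, provided that $m^{2^{-r}}\ge\kappa^{-2}=n^3/c_0^2$. Otherwise, the instance with a single valuable item gives the bound. ∎

For fixed $n$ and fixed $\delta<7/8$, polylogarithmic envy in this model therefore takes $(1+o(1))\log_2\log_2m$ rounds. For fixed $r\ge2$, we do not determine the exact exponent under this restricted class of noise. It lies between $2^{-r}$ and $1/(2^{r-1}+1)$.

## References

- I. Aden-Ali (2026). Optimal online discrepancy minimization in linear time. arXiv:2607.04388.
- R. Alweiss, Y. P. Liu, M. Sawhney (2021). Discrepancy minimization via a self-balancing walk. *STOC*.
- E. Aragones (1995). A derivation of the money Rawlsian solution. *Social Choice and Welfare* 12.
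- J. B. Barbanel (2005). *The Geometry of Efficient Fair Division*. Cambridge University Press.
- G. Benadè, A. M. Kazachkov, A. D. Procaccia, A. Psomas (2018). How to make envy vanish over time. *EC*.
- P. Bumpensanti, H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.
- T. Dang, D. Halpern, A. Makur, A. Psomas, J. Singh, P. Verma (2026). Fair division under inaccurate preferences. arXiv:2602.24169.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- D. Halpern, A. Psomas, P. Verma, D. Xie (2025). Online envy minimization and multicolor discrepancy: equivalences and separations. arXiv:2502.14624.
- D. Halpern, N. Shah (2019). Fair division with subsidy. *SAGT*.
- S. Jasin, S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37.
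- J. Kulkarni, V. Reis, T. Rothvoss (2024). Optimal online discrepancy minimization. *STOC*.
- G. Li, Z. Wang, J. Zhang (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.
- Z. Li, Y. H. Ling, J. Scarlett, W. Suksompong (2026). Envy-free allocation of indivisible goods via noisy queries. *ICML*. arXiv:2602.06361.
- X. Liu, D. Kempe, E. Micha (2026). Learning fair allocation of indivisible items from limited feedback. arXiv:2606.31457.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg (2016). Batched bandit problems. *Annals of Statistics* 44.

## A Missing Proofs from Section 3.1

### Proof of Lemma 1

Write $v_j$ for $v^*_j$, and let $g=6n^2/\delta$, so that $\Gamma=25g/3$.

**The pilot round.** Define
$$\bar S=\Gamma I+\sum_jv_jv_j^\top,\qquad D=\sum_j(\mathbf 1[j\in R]-p)\,v_jv_j^\top,\qquad H=\frac1p\sum_{j\in R}v_jv_j^\top .$$
Then $S=\bar S-\frac{D}{1-p}$ and $H-S=\frac{D}{p(1-p)}-\Gamma I$.

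The matrix $\bar S$ is deterministic, $\sum_j\|\bar S^{-1/2}v_j\|^2\le n$, and $\|v_j\|^2\le n$. Independence across items therefore gives
$$\mathbb E\Big[\tfrac1p\|\bar S^{-1/2}D\|_F^2+\operatorname{tr}(\bar S^{-1}H)+\sum_a\|\bar S^{-1/2}S^{1/2}\xi_{1,a}\|^2\Big]\le n^2+n+n\le3n^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. With probability at least $1-\delta/2$, the expression in brackets is at most $g$. Condition on a pilot round for which this holds.

We have $\|\bar S^{-1/2}D\bar S^{-1/2}\|\le\sqrt{pg/\Gamma}<1/4$. Hence $S\succeq\bar S/2$, and $S^{-1}\preceq2\bar S^{-1}$. It follows that $\|\xi_{1,a}\|\le\sqrt{2g}\le\Gamma$. Using also $S\succeq\Gamma I$, we obtain
$$\operatorname{tr}(S^{-1}H)\le2g,\qquad\|S^{-1/2}(H-S)\|\le\sqrt{8g/p}+\sqrt\Gamma\le6\sqrt{g/p}.\tag{9}$$

**A packet.** Fix $P$, and write $q$, $C$ and $\theta_a$ for its rate, recipients and tilts. Let $\chi_j=\mathbf 1[j\in P]-q/p$ for $j\in R$. By (1),
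$$S^{1/2}\xi_{P,a}=V_a+\frac{V'}{|C|}+V''\theta_a+q(H-S)\theta_a,$$
where
$$V_a=\sum_{j\in P}\Big(\mathbf 1[j\in A_a]-\frac1{|C|}-\langle\theta_a,v_j\rangle\Big)v_j,\qquad V'=\sum_{j\in R}\chi_jv_j,\qquad V''=\sum_{j\in R}\chi_jv_jv_j^\top .$$

Given all packet memberships and the assignments of earlier rounds, the tilts are fixed, and the estimates of the items in $P$ have not been read. By unbiasedness, these items are assigned independently, and item $j$ goes to $a$ with probability $1/|C|+\langle\theta_a,v_j\rangle$. The summands of $V_a$ are thus conditionally independent and centered.

Now take expectations given only the pilot round. By (9),
$$\mathbb E\sum_a\|S^{-1/2}V_a\|^2\le\mathbb E\sum_{j\in P}\|S^{-1/2}v_j\|^2=q\operatorname{tr}(S^{-1}H)\le2gq .$$
The $\chi_j$ are independent and centered, with variance at most $q/p$. In the same way,
$$\mathbb E\|S^{-1/2}V'\|^2\le2gq,\qquad\mathbb E\|S^{-1/2}V''\|_F^2\le2ngq .$$
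The tilts may depend on $V''$, but they always satisfy $\|\theta_a\|\le1/2$. By Minkowski's inequality, (9), and $q\le p$,
$$\Big(\mathbb E\max_a\|\xi_{P,a}\|^2\Big)^{1/2}\le\big(2\sqrt2+\sqrt{n/2}+3\big)\sqrt{gq}\le7\sqrt{ngq}.$$
By Markov's inequality and a union bound, some packet violates its bound with conditional probability at most
$$\sum_P\frac{49ng}{\Gamma^2\omega_P^2}\le\frac{196n^2g}{\Gamma^2}<\frac\delta2 .\qquad∎$$

### Proof of Lemma 2

**The construction.** For $h\ge0$, let $E_h=8B\,2^hM^{2^h}$. The *level* of a scale $s$ at time $t$ is the least $h\ge0$ with $s\sqrt{Q_t}\le E_h$.

Start with $Q_1=1$ and $Q_2=1/(4M)$. At each time $t\ge2$, stop and set $T=t$ if all scales have level 0. Otherwise, let $s$ be the smallest scale of positive level, let $h$ be its level, and set
$$Q_{t+1}=B\,2^h\sqrt{Q_t}/s .$$
Since $E_{h-1}<s\sqrt{Q_t}\le E_h$, we have
$$\frac{Q_t}{Q_{t+1}}>\frac{E_{h-1}}{B2^h}=4M^{2^{h-1}},\qquad s^2Q_{t+1}\le B2^hE_h\le E_{h-1}^2 .$$
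If $h\ge2$, we also have $s^2Q_{t+1}>B2^hE_{h-1}=E_{h-2}^2$. Thus $Q_{t+1}\le Q_t/4$, and the level of $s$ drops by exactly one.

Levels never increase, so the same scale is selected until it reaches level 0. The steps after time 2 therefore form at most $d$ phases. A phase that starts at level $h$ has $h$ steps, and it divides $Q$ by at least $M^{2^h-1}$.

**The number of rounds.** Suppose that $T>r$. The phase lengths $h_1,\dots,h_e$ then sum to $T-2\ge r-1\ge1$. At the start of the last phase, the current value $Q$ and the selected scale $s$ satisfy
$$Q\le M^{-1-\sum_{l<e}(2^{h_l}-1)},\qquad s^2Q>E_{h_e-1}^2>B^2M^{2^{h_e}} .$$
By (2) and the monotonicity of $F$ in $r$,
$$s^2>B^2M^{2+\sum_{l\le e}(2^{h_l}-1)}\ge B^2M^{F(r,d)}.$$
This contradicts the hypothesis, so $T\le r$.

**Parts (a) and (c).** Let $t_i$ be the first time at which $s_i$ has level 0. Put $t_0=1$, and define
$$\omega_t=1+\min_{0\le i\le d}|t-t_i| .$$
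Then $\sum_{t\ge2}\omega_t^{-2}\le(\frac{\pi^2}6-1)+d(\frac{\pi^2}3-1)\le3d$. For every $0\le i\le d$,
$$\sum_{t\ge t_i}\omega_t\sqrt{Q_t}\le\sqrt{Q_{t_i}}\sum_{l\ge0}(l+1)2^{-l}=4\sqrt{Q_{t_i}} .$$
Taking $i=0$ completes part (a). For $i\ge1$, the bound $s_i\sqrt{Q_{t_i}}\le E_0=8BM$ gives part (c).

**Part (b).** If $t=1<t_i$, then $\omega_1=1$ and $s_i>8BM$, so $s_iQ_2>B$. If $2\le t<t_i$, the scale $s$ selected at time $t$ satisfies $s\le s_i$. Let $h$ be its level. It reaches level 0 at time $t+h$, so $\omega_t\le h+1\le2^h$. Therefore $s_iQ_{t+1}\ge B2^h\sqrt{Q_t}\ge B\omega_t\sqrt{Q_t}$. ∎
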